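# Plausible Deniability for Whistleblowers with a Doubly Logarithmic Report Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who acts on confidential reports can expose the reporters through its choice of whom to audit. Richter and Kusner modeled protection against this risk as per-report $(0,\delta)$-differential privacy of the audit transcript. Over $T$ audits, their mechanism finds the most-reported of $C$ targets once its noisy lead grows faster than $\sqrt{\log T}$. We show that a true lead of $O(\delta^{-1}\log\log T)$ suffices, with probability one, at every step and for any number of targets. Our mechanism adds one bounded noise value to each count and redraws it whenever the time since the target's last audit doubles. If a failure probability $\beta$ per step is allowed, a lead of $O(\delta^{-1}\log\log(C/\beta))$ suffices at every horizon. The guarantees persist when reports react to earlier audits. In that setting we prove a matching lower bound for all mechanisms: for $\delta$ and $\beta$ below absolute constants, the optimal error is $\Theta(\delta^{-1}\log\log\min\{T,C/\beta\})$.

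## 1 Introduction

A confidential reporting channel hides a whistleblower's name, but the resulting audit is visible. An organization that knows which employees could have filed a report may identify the reporter from the timing of that audit. To prevent this, the sequence of audits must look nearly the same whether or not any given report was filed.

Richter and Kusner [2026] made this requirement precise. Their auditor tracks the reports received about each target since its last audit, and tries to audit the target with the most. They run a private continual counter for each target and select the largest noisy count. Their utility theorem gives vanishing error when the *effective* gap between the leader and its challengers is much larger than $\sqrt{\log T}/\delta$. The effective gap includes past noise, and their bound in terms of the true gap has scale $\log T/\delta$. To our knowledge, these are the best previous guarantees for the problem.

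An auditor does not have to publish counts, so it can use much less noise than a counter. We use bounded noise, which gives accuracy with probability one. The difficulty is that privacy can fail when a noise value lies at an end of its range. If noise is redrawn at every step, a waiting target eventually draws the highest value. If it is redrawn only after an audit, low values persist because they delay the next audit. We control both effects by redrawing the noise each time the target's waiting time doubles. Only $O(\log T)$ draws can then cause trouble for a given report, and a range of width $O(\delta^{-1}\log\log T)$ makes all of them safe.

#### Our contributions:

- **Negative result for memoryless selection (Section 4, Proposition 1).** Rules that use fresh noise at each step, such as the exponential mechanism, need a logarithmic gap.
- **A mechanism with doubling epochs (Section 5, Theorem 2).** We give a mechanism that is $(0,\delta)$-private at all horizons, even when reports react to audits.
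- **Utility analysis (Section 6, Theorem 3).** At step $t$ the audited target is always within $O(\delta^{-1}\log\log t)$ reports of the leader. Reserving a $\beta$ fraction of steps for routine audits replaces $t$ by $C/\beta$.
- **Matching lower bound (Section 7, Theorem 4).** For reports that react to audits, our bound is optimal up to a constant factor, jointly in $T$, $C$, $\beta$ and $\delta$.

## 2 An Auditing Framework

We use the framework of Richter and Kusner [2026]. There are $C\ge2$ targets and $T$ steps. At step $t$ the auditor receives $r_{t,c}\in\mathbb N_0$ new reports about each target $c$ and announces an audit $a_t\in[C]$. A *mechanism* is a randomized online rule for choosing the *transcript* $(a_1,\dots,a_T)$. An audit resolves all pending reports about its target.

**Definition 1 (Active counts and ages).** Let $\tau_c(t)$ be the last step before $t$ at which $c$ was audited, or $0$ if there is none. The *active count* and the *age* of $c$ at step $t$ are
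$$n_{t,c}=\sum_{s=\tau_c(t)+1}^{t}r_{s,c},\qquad \ell_{t,c}=t-\tau_c(t).$$

In the original framework the reports are fixed in advance. We also allow them to respond to audits, as when an investigation prompts further employees to come forward.

**Definition 2 (Streams and adjacency).** A *reactive stream* is a deterministic rule that gives $(r_{t,c})_{c\in[C]}$ as a function of $a_1,\dots,a_{t-1}$, for each $t$. It is *fixed* if these functions are constant. Two streams are *adjacent* if there is a pair $(t^*,c^*)$ such that, for every transcript, the second supplies one more report about $c^*$ at step $t^*$ and otherwise agrees with the first.

**Definition 3 (Privacy).** A mechanism is *$(0,\delta)$-private* on a class of streams if, for any two adjacent streams in the class, the laws of the transcripts are within total variation distance $\delta$.

On fixed streams this is exactly the definition of Richter and Kusner. Privacy on reactive streams implies it. By the triangle inequality, adding $m$ reports changes the law of the transcript by at most $m\delta$. We refer to this as group privacy.

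## 3 A Threat Model

**The adversary.** The adversary knows the mechanism and two adjacent streams, sees the transcript, and guesses which stream was used. Under Definition 3, the transcript improves its chance of guessing correctly by at most $\delta/2$, whatever its prior [Richter and Kusner, 2026, Theorem 1].

**Utility.** We measure how far the audited target falls short of the leader.

**Definition 4 (Deficit and accuracy).** The *deficit* at step $t$ is $d_t=\max_c n_{t,c}-n_{t,a_t}$. A mechanism is *$(D,\beta)$-accurate* on a class of streams if $\Pr[d_t>D]\le\beta$ for every stream in the class and every $t\le T$.

If one target leads all others by more than $D$, then $d_t\le D$ forces that target to be audited. A deficit bound therefore controls the mis-selection probability studied by Richter and Kusner. It also gives a guarantee when several targets are nearly tied. Deficits are integers, so in lower bounds we take $D$ to be an integer. We read $1/0$ as $\infty$.

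## 4 Memoryless Selection as a Natural Baseline

The simplest alternative to counters is to run a private selection rule, such as the exponential mechanism [McSherry and Talwar, 2007], on the active counts at every step. Call a mechanism *memoryless* if it draws $a_t$, using fresh randomness, from a distribution that depends only on the current active counts. The distribution may be tuned to $T$, $\delta$ and $\beta$.

**Proposition 1 (Memoryless rules need a logarithmic gap).** *Let $\delta\le1/4$ and $\beta\le1/2$. If a memoryless mechanism is $(0,\delta)$-private and $(D,\beta)$-accurate on fixed streams, then*
$$2D+2\ \ge\ \frac{\log_6M_0-2}{8\delta}$$
*for $M_0=\min\{T,C\}$. When $C=2$, this also holds for $M_0=\min\{T,1/\beta\}$.*

The proof is in Appendix A. To do better, a mechanism must use more than the current counts and fresh randomness.

## 5 A Mechanism with Doubling Epochs

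### 5.1 The Algorithm

Fix $\delta\in(0,1)$ and set
$$\eta=\delta/3,\qquad q=1-\eta,\qquad w_j=\Bigl\lceil \frac6\delta\ln(j+2)\Bigr\rceil\quad(j\ge0).$$
Let $\nu_j$ be the truncated discrete Laplace distribution
$$\nu_j(z)\ \propto\ q^{|z+w_j|},\qquad z\in\{-2w_j,\dots,0\}.$$
A target is in an *epoch of index $j$* while its age lies in $[2^j,2^{j+1})$. It keeps the same noise value throughout an epoch. An audit ends the current epoch.

**Algorithm 1** (Auditing with doubling epochs)

*Parameters:* $\delta$, and a period $L\in\{1,2,\dots\}\cup\{\infty\}$.

*Initialize.* If $L<\infty$, draw $U$ uniformly from $[L]$ and call the steps $U,U+L,U+2L,\dots$ *routine*. If $L=\infty$, no step is routine.

For $t=1,2,\dots$:

1. **Receive** the new reports and update all active counts and ages.
2. **Redraw.** For each $c$ whose age is a power of two, say $\ell_{t,c}=2^j$, draw $Z_c\sim\nu_j$ independently.
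3. **Select.** If $t$ is routine, audit the next target in the cycle $1,2,\dots,C,1,2,\dots$. Otherwise audit the target maximizing $n_{t,c}+Z_c$, breaking ties by smallest index.

The algorithm does not need to know $T$.

### 5.2 Privacy Guarantee

**Theorem 2 (Privacy).** *For every $C$, $L$ and $T$, Algorithm 1 is $(0,\delta)$-private on reactive streams, and hence on fixed streams.*

*Proof sketch.* An extra report at $(t^*,c^*)$ acts only through the time of the next audit of $c^*$. We can reproduce that time without the report by adding $1$ to the noise of the epoch in which the audit occurs. This loses a factor of at most $q$ in probability.

The shift can fail in two ways. First, the noise may be at the top of its range. Before its next audit, $c^*$ passes through at most one epoch of each index, so these failures are summable. Second, the shifted noise may already have triggered an audit before $t^*$. The exponential lower tail bounds the probability of this by $\eta$, plus an error from the bottom of the range. That error is also summable, because $c^*$ can start at most one epoch of index $j$ in any $2^j$ consecutive steps. Appendix B gives the full proof. ∎

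## 6 Utility Guarantee

### 6.1 Utility Theorem

Define
$$W(\ell)=\frac{12}{\delta}\,\ln\log_2(4\ell)+2 .$$

**Theorem 3 (Utility of Algorithm 1).** *On every reactive stream, and for every outcome of the randomness, each non-routine step $t$ satisfies*
$$n_{t,c}-n_{t,a_t}\le W(\ell_{t,c})\qquad\text{for all }c\in[C].\tag{1}$$
*Consequently:*

1. *If $L=\infty$, then with probability one $d_t\le W(t)$ for all $t$.*
2. *If $L<\infty$, then $\Pr[d_t>W(CL)]\le1/L$ for all $t$.*

*In particular, for every $T$ and $\beta\in[0,1]$, some choice of $L$ makes Algorithm 1 $(W(2M),\beta)$-accurate, where*
$$M=\min\{T,\ C/\beta\}.$$

*Proof.* Let $j=\lfloor\log_2\ell_{t,c}\rfloor$. All noise values are nonpositive, so the selection rule gives
$$n_{t,a_t}\ge n_{t,a_t}+Z_{a_t}\ge n_{t,c}+Z_c\ge n_{t,c}-2w_j .$$
Since $j+2\le\log_2(4\ell_{t,c})$, we have $2w_j\le W(\ell_{t,c})$, which proves (1). Part 1 follows from $\ell_{t,c}\le t$.

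If $L<\infty$, every target is audited in any $CL$ consecutive steps, so all ages are at most $CL$. A given step is routine with probability $1/L$. This proves part 2. For the last claim, take $L=\infty$ if $M=T$, and $L=\lceil1/\beta\rceil\le2/\beta$ otherwise. ∎

### 6.2 Remarks

**Remark 6.1 (Mis-selection).** Take $L=\infty$. After any history in which one target leads all others by more than $W(t)$, the mis-selection probability is zero. The condition involves only the true counts, and it does not depend on $C$.

**Remark 6.2 (Comparison with the Toeplitz counter).** Theorem 6 of Richter and Kusner [2026] is an equality when $C=2$. At $t=1$ and true gap $\Delta$, it gives their mechanism the error
$$\Phi\bigl(-\sqrt2\,\kappa_\delta\Delta/M_T\bigr),$$
where $\Phi$ is the normal distribution function, $\kappa_\delta=\Phi^{-1}((1+\delta)/2)$ and $M_T=\Theta(\sqrt{\log T})$. For fixed $\delta$ and $\Delta=\lfloor W(T)\rfloor+1$, this tends to $1/2$ as $T\to\infty$. At the same gap, Algorithm 1 with $L=\infty$ never errs. No sharper analysis of the earlier mechanism could therefore give Theorem 3.

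## 7 A Matching Lower Bound

**Theorem 4 (Optimality).** *Let $C\ge2$, $T\ge1$, $0<\delta\le1/25$ and $0\le\beta\le1/100$. Suppose a mechanism is $(0,\delta)$-private and $(D,\beta)$-accurate on fixed streams. Then $D\ge0.45/\delta$. If both properties hold on reactive streams, then*
$$D\ \ge\ \frac{c_0}{\delta}\,\ln\ln(16M),\qquad M=\min\{T,C/\beta\},$$
*where $c_0>0$ is an absolute constant.*

Together with Theorems 2 and 3, this shows that the optimal deficit on reactive streams is $\Theta(\delta^{-1}\ln\ln(16M))$ throughout this range of parameters.

*Proof sketch.* We give a target batches of about $1/(25\delta)$ reports at random times, with geometrically shrinking gaps between them. Privacy gives each batch a constant chance of not triggering an audit before the next batch arrives. Among $O(k2^k)$ batches, some $k$ consecutive ones are then likely to go unanswered, leaving a count of order $k/\delta$. Each batch uses one time scale, and about $\log M$ scales are available, so $k$ can be of order $\log\log M$. Running this process on many targets makes the error visible at a constant fraction of steps. Appendix C gives the full proof. ∎

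## 8 Limitations

First, the doubly logarithmic lower bound needs reactive streams. On fixed streams we show only that the optimal deficit lies between $\Omega(1/\delta)$ and $O(\delta^{-1}\log\log M)$, and we leave this gap open.

Second, the time and target of the protected report are chosen in advance, as in the original definition. We claim no guarantee when they are chosen after seeing part of the transcript.

Third, the improvement is asymptotic, and we have neither optimized constants nor run simulations. For $\delta=0.1$ we have $W(1000)\approx300$, so the Toeplitz counter may be preferable at such horizons.

Finally, as in Richter and Kusner [2026], the auditor is trusted, and a person who files $m$ reports receives the guarantee $m\delta$.

## 9 Related Work

**Private auditing.** The problem, the reset rule and the deficit are due to Richter and Kusner [2026]. They also observed, for randomized response, that an audit ends a report's influence and so prevents leakage from accumulating. Our privacy proof starts from that observation.

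**Privacy under continual observation.** Continual counting was introduced by Dwork et al. [2010] and Chan et al. [2011]. The latter use doubling intervals to handle unknown horizons. The earlier auditing mechanism uses the counter of Fichtenberger et al. [2023]. Bairaktari et al. [2026] proved that counting requires expected maximum error $\Omega(\log^{3/2}T)$ for fixed small privacy parameters; see also Harrison and Leeman [2026]. Theorem 3 shows that auditing with resets is much easier than counting. Reactive streams are a special case of the adaptive model of Jain et al. [2023], in which the protected item may also be chosen adaptively. Bun et al. [2026] separate that model from the fixed-stream model.

**Threshold tests and private selection.** Shifting one noise value to preserve a stopping time is the standard analysis of the sparse vector technique [Dwork et al., 2009; Dwork and Roth, 2014]. Dwork et al. [2015] restart such tests to partition a stream. Charging privacy only when an item is selected appears in Gupta et al. [2010], Kaplan et al. [2021], Cohen and Lyu [2023] and Ghazi et al. [2024]. Truncated Laplace noise was analyzed by Geng et al. [2020], and stable selection with worst-case error for a single decision by Epasto et al. [2020]. Our addition to these tools is the redrawing schedule, together with the counting argument that controls both ends of the noise range across restarts.

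**Online lower bounds.** Cohen et al. [2024] prove a lower bound for a single threshold alarm by inserting events into shrinking time windows. We borrow that idea. For a single alarm with constant success probability, they note that error $O(1/\delta)$ is achievable. Our stronger bound comes from the repeated restarts.

## 10 Conclusion

Redrawing bounded noise at doubling ages reduces the report gap needed for private auditing to $O(\delta^{-1}\log\log T)$, with no probability of error. Occasional routine audits remove the dependence on the horizon. The resulting bound is optimal when reports can react to audits. Whether fixed streams allow a deficit of $O(1/\delta)$ remains open.

## References

- K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
- M. Bun, M. Gaboardi, C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029, 2026.
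- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. *COLT*, 2024.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. *ASIACRYPT*, 2015.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
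- H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. *ICML*, 2023.
- Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534, 2024.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
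- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- L. Richter, M. J. Kusner. Plausible deniability guarantees for whistleblowers. arXiv:2607.13928, 2026.

## A Proof of Proposition 1 (Memoryless Rules)

**Step 1: Two families of streams.** For $M_0=\min\{T,C\}$, choose a target $c$ that is selected with probability at most $1/C$ when all counts are zero. Stream $j$ has $j$ reports about $c$ at step 1 and no others.

For $C=2$ and $M_0=\min\{T,1/\beta\}$, let $c=1$. Stream $j$ has $j$ reports about $c$ at step 1, and $D+1$ reports about target 2 at every step.

In both families, the active counts are the same at every step until $c$ is first audited. So $c$ is selected with a constant probability $g_j$ per step until then. We have $\max\{g_0,1/T\}\le1/M_0$, by the choice of $c$ in the first family and by accuracy in the second. Accuracy also gives $g_j\ge1/2$ for $j\ge2D+2$.

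**Step 2: The selection probability grows slowly.** Let $m=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$ and $x_i=\max\{g_{im},1/T\}$. We claim that $x_{i+1}\le6x_i$. This is trivial if $x_i>1/2$. Otherwise $t=\lfloor1/(2x_i)\rfloor$ satisfies $1/(4x_i)\le t\le T$, and $(1-g_{im})^t\ge1/2$. Group privacy gives $(1-g_{(i+1)m})^t\ge1/4$. Hence $g_{(i+1)m}\le(\ln4)/t\le6x_i$.

**Step 3: Conclusion.** For $k=\lceil(2D+2)/m\rceil$ we get $1/2\le x_k\le6^k/M_0$. Thus $k\ge\log_6M_0-1$, and $2D+2\ge m(\log_6M_0-2)$. ∎

## B Proof of Theorem 2 (Privacy of Algorithm 1)

Let $F_j$ be the distribution function of $\nu_j$, and let $p_j=\nu_j(0)=\nu_j(-2w_j)$.

**Lemma 5 (Noise estimates).**

(a) *$\nu_j(z+1)\ge q\,\nu_j(z)$ for every integer $z\ne0$.*

(b) *$\nu_j(z)\le\eta F_j(z)+p_j$ for every integer $z$.*

(c) *$\sum_{j\ge0}p_j\le\eta/2$.*

*Proof.* The masses of consecutive points of the support have ratio $q$ or $1/q$, which gives (a). Likewise $\nu_j(y-1)\ge q\,\nu_j(y)$ for $y\ne-2w_j$. Summing over $y\le z$ gives $F_j(z-1)\ge qF_j(z)-p_j$, which is (b).

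For (c), write $w=w_j$. The normalizing constant of $\nu_j$ is
$$\frac{1+q-2q^{w+1}}{\eta}\ \ge\ \frac{(1+q)(1-q^w)}{\eta}.$$
Also $q^{-w}\ge e^{\eta w}\ge(j+2)^2$ and $1+q\ge5/3$. Therefore
$$p_j\le\frac{\eta}{(1+q)(q^{-w}-1)}\le\frac{3\eta}{5(j+1)(j+3)}.$$
Since $\sum_{j\ge0}\frac1{(j+1)(j+3)}=\frac34$, the claim follows. ∎

*Proof of Theorem 2.* Let $\rho,\rho'$ be adjacent reactive streams, where $\rho'$ has the extra report at $(t^*,c^*)$.

**Step 1: Reduce to threshold tests.** Draw in advance the phase $U$ and a noise value for every combination of a target $c\ne c^*$, a step and an epoch index. Condition on all of these. By convexity of total variation, it suffices to prove the bound under this conditioning.

The score $n_{t,c}+Z_c$ of each $c\ne c^*$ is now a function of the transcript prefix, and it is the same function under both streams. So each prefix $h$ determines a *default* target $b(h)\ne c^*$ and a *threshold* $x(h)\in\mathbb Z\cup\{\pm\infty\}$ with the following property. Under $\rho$, the next audit is $c^*$ if $Z_{c^*}>x(h)$, and it is $b(h)$ otherwise. Infinite thresholds describe routine steps.

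Under $\rho'$ the defaults are the same. The threshold is $x(h)-1$ from step $t^*$ through the first audit of $c^*$ at or after $t^*$. It is $x(h)$ at all other steps.

**Step 2: Reduce to one stopping time.** The prefix $H=(a_1,\dots,a_{t^*-1})$ has the same law under both streams. Fix a value $h$ of positive probability. Let the epoch of $c^*$ containing $t^*$ have index $j=j(h)$ and first step $s$. Let $u=u(h)$ be the smallest threshold along $h$ at steps $s,\dots,t^*-1$, with $u=\infty$ if $s=t^*$. Let $g$ consist of the first $s-1$ entries of $h$.

Target $c^*$ is not audited at steps $s,\dots,t^*-1$, so $h$ is obtained from $g$ by appending defaults. This happens exactly when the noise drawn at step $s$ is at most $u$. Hence
$$\Pr[H=h]=\Pr[H\text{ begins with }g]\cdot F_j(u).\tag{2}$$
Given $H=h$, that noise value has law $\nu_j$ conditioned to be at most $u$.

Extend $h$ by defaults up to step $T$. Along this extension, let $x_t$ be the threshold at step $t\ge t^*$, and let $i(t)$ be the epoch index of $c^*$. Let $Y=(Y_j,\dots,Y_{i(T)})$ have independent coordinates, where $Y_j$ has the conditional law above and $Y_i\sim\nu_i$ for $i>j$. Given $H=h$, the next audit times of $c^*$ under $\rho$ and $\rho'$ are distributed as
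$$\theta=\min\{t\ge t^*:Y_{i(t)}>x_t\},\qquad \theta'=\min\{t\ge t^*:Y_{i(t)}>x_t-1\},$$
with value $\infty$ if no such $t\le T$ exists.

The prefix $h$ and this time determine the transcript up to that audit. After it, the extra report is resolved and $c^*$ draws fresh noise, so both executions continue with the same law. The conditional distance between the transcripts is therefore $d_{\rm TV}(\theta,\theta')$.

**Step 3: Shift one noise value.** Call $Y$ *good* if $Y_j\ne u$ and no coordinate equals $0$. Fix a finite $t$. Given a good $Y$ with $\theta'=t$, add $1$ to the coordinate $Y_{i(t)}$. The new vector still has $Y_j\le u$, and it has $\theta=t$. Indeed, for $t^*\le r<t$ we had $Y_{i(r)}\le x_r-1$, so the new value is at most $x_r$. At step $t$ the new value exceeds $x_t$.

This map is injective. By Lemma 5(a), it multiplies probabilities by at least $q$. Thus
$$\Pr[\theta=t]\ge q\Pr[\theta'=t,\ Y\text{ good}].$$
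Also $\theta'\le\theta$, so $\Pr[\theta'=\infty]\le\Pr[\theta=\infty]$. Summing the positive parts of $\Pr[\theta'=t]-\Pr[\theta=t]$ gives
$$d_{\rm TV}(\theta,\theta')\le\eta+\Pr[Y\text{ not good}].$$

**Step 4: Bound the exceptional vectors.** We have $\Pr[Y_i=0]\le p_i$ for each $i$. For $i=j$ this holds because the conditioning either excludes $0$ or has no effect. By Lemma 5(b), $\Pr[Y_j=u]\le\eta+p_j/F_j(u)$. Averaging over $H$, the distance between the transcripts is at most
$$2\eta+\sum_{i\ge0}p_i+\sum_{j\ge0}p_j\sum_{h:\,j(h)=j}\frac{\Pr[H=h]}{F_j(u(h))}.\tag{3}$$

**Step 5: Count the epochs of each index.** Fix $j$. By (2), each term of the inner sum in (3) is the probability that $H$ begins with the corresponding $g$. Distinct $h$ give distinct $g$, since $g$ determines $h$.

We claim that these events are disjoint. Otherwise, along some transcript, $c^*$ would have age exactly $2^j$ at two steps $s<s'$, both in $(t^*-2^j,t^*]$. If $c^*$ is not audited in $[s,s')$, its age at $s'$ exceeds $2^j$. If it is audited there, its age at $s'$ is at most $s'-s<2^j$. Both cases are impossible.

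The inner sum is therefore at most $1$. By Lemma 5(c), the bound (3) is at most $2\eta+2\sum_jp_j\le3\eta=\delta$. ∎

## C Proof of Theorem 4 (Lower Bound)

Fix an integer $k\ge1$ and set
$$m=\Bigl\lfloor\frac1{25\delta}\Bigr\rfloor,\qquad N=3(k+1)2^k,\qquad K=1000N,\qquad T_k=10K^{N+1}.$$
Then $m\ge1/(50\delta)$ and $m\delta\le1/25$. Suppose $T_k\le T$. Run the mechanism for $T_k$ steps, and let it output a dummy symbol, auditing nobody, at all later steps. This preserves privacy.

A *clock* consists of independent geometric variables $G_1,\dots,G_{N+1}$ on $\{1,2,\dots\}$, where $G_i$ has success probability $\lambda_i=K^{i-N-2}$. Put $s_0=0$ and $s_i=s_{i-1}+G_i$. *Stage $i$* consists of the steps in $[s_i,s_{i+1})$.

A target is *high* if its active count is at least $km$. A *clocked* target receives $m$ reports at each of the ticks $s_1,\dots,s_N$, except that a tick is *skipped* if the target is already high. It receives no other reports.

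**Lemma 6 (A private mechanism lets reports accumulate).** *Suppose the mechanism is $(0,\delta)$-private on reactive streams. Let $c$ be clocked, and let the reports about all other targets be given by a deterministic function of the transcript so far. If $B$ is the expected number of audits of $c$, then*
$$\Pr[c\text{ is high at step }s_{N+1}]\ \ge\ 0.62-\frac{9B}{K-1}.$$

*Proof.* **Step 1: Notation.** Let $\mathcal F_i$ be generated by $s_1,\dots,s_i$ and the transcript before step $s_i$.

A *history* $h$ lists all reports and audits before some step $t$. Its *exposure* $\gamma(h)$ is the total variation distance between the conditional laws of the future transcript under two continuations. In the first, $c$ receives no further reports. In the second, $c$ receives $m$ reports at step $t$ and none afterwards. The other targets follow their given rule in both.

For $i\in[N]$, let $\gamma_i$ be the exposure of the history before $s_i$. Let $\alpha_i$ be the probability, given $\mathcal F_i$, that $c$ would be audited in stage $i$ if it received nothing at $s_i$. Write
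$$\bar\gamma_i=\mathbb E[\gamma_i\mid\mathcal F_{i-1}],\qquad\bar\alpha_i=\mathbb E[\alpha_i\mid\mathcal F_{i-1}].$$
By the definition of exposure,
$$\phi_i:=\Pr[c\text{ is audited in stage }i\mid\mathcal F_{i-1}]\le\bar\alpha_i+\bar\gamma_i.\tag{4}$$

The *quiet run* after $s_{i-1}$ is the execution that agrees with the real one through the reports of step $s_{i-1}$, and then gives $c$ nothing more. Given $\mathcal F_{i-1}$, it is independent of $G_i,G_{i+1},\dots$. We may take the real execution to agree with it before step $s_i$.

**Step 2: The expected exposure is likely to be small at all ticks.** Let $J$ be the first $i\in[N]$ with $\bar\gamma_i>1/8$, or $N+1$ if there is none. For $i\le N$, the event $\{J=i\}$ lies in $\mathcal F_{i-1}$. Consider the modified stream that treats $c$ as usual at ticks $s_1,\dots,s_{J-1}$ and gives it no later reports. The modified and real executions agree before $s_J$.

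For each fixed value of the clock, the modified stream is a reactive stream. Add $m$ reports about $c$ at the fixed step $s_{N+1}$. The resulting change in the law of the transcript equals the expected exposure of the history before $s_{N+1}$. Let $\gamma^*$ denote this exposure. Applying group privacy and averaging over the clock gives $\mathbb E\gamma^*\le1/25$.

Now condition on $\mathcal F_{i-1}$, on the event $J=i\le N$. Let $f(v)\in[0,1]$ be the expected exposure before step $s_{i-1}+v$ in the quiet run after $s_{i-1}$. Then $\bar\gamma_i=\mathbb Ef(G_i)$, while the conditional mean of $\gamma^*$ is $\mathbb Ef(G_i+R)$ with $R=G_{i+1}+\dots+G_{N+1}$. For each integer $r\ge0$,
$$d_{\rm TV}(G_i,G_i+r)=1-(1-\lambda_i)^r\le\lambda_ir.$$
The two means therefore differ by at most $\lambda_i\mathbb ER\le1/(K-1)$. Hence
$$\Pr[J\le N]\le\frac{1/25}{1/8-1/(K-1)}\le0.33.\tag{5}$$

**Step 3: Audits without a new batch are rare.** Condition on $\mathcal F_{i-1}$. Let $\pi_v$ be the probability that the quiet run after $s_{i-1}$ audits $c$ at step $s_{i-1}+v$. The expected number of real audits of $c$ in stage $i-1$ is $\sum_{v\ge0}\pi_v(1-\lambda_i)^v$. By a union bound,
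$$\bar\alpha_i\le\sum_{v\ge0}\pi_v\Pr[G_i\le v<G_i+G_{i+1}].$$
Since $\lambda_{i+1}=K\lambda_i$,
$$\Pr[G_i\le v<G_i+G_{i+1}]=\lambda_i\,\frac{(1-\lambda_i)^v-(1-\lambda_{i+1})^v}{\lambda_{i+1}-\lambda_i}\le\frac{(1-\lambda_i)^v}{K-1}.$$
Taking expectations and summing over $i$ gives
$$\sum_{i=1}^N\mathbb E\alpha_i\le\frac B{K-1}.\tag{6}$$

**Step 4: Find $k$ consecutive stages without an audit.** Let $I_i=1$ if $c$ is not audited in stage $i$ or if $\phi_i>1/4$, and let $I_i=0$ otherwise. Then $I_i$ is $\mathcal F_{i+1}$-measurable and $\Pr[I_i=0\mid\mathcal F_{i-1}]\le1/4$.

We use the induction behind the Lovász local lemma. Fix $i_0$ and put
$$P_j=\Pr[I_{i_0+1}=\dots=I_{i_0+j}=1\mid\mathcal F_{i_0}].$$
We have $P_0=1$ and $P_1\ge3/4$. For $j\ge2$, the first $j-2$ of these indicators are $\mathcal F_{i_0+j-1}$-measurable, so $P_j\ge P_{j-1}-P_{j-2}/4$. By induction $P_j\ge P_{j-1}/2$, and hence $P_k\ge2^{-k}$.

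Apply this with $i_0=0,\ k+1,\ 2(k+1),\dots$, which gives $3\cdot2^k$ groups of $k$ stages. The outcome of each group is determined by $\mathcal F_{i_0+k+1}$, on which the next group is conditioned. The probability that no group consists entirely of ones is therefore at most
$$(1-2^{-k})^{3\cdot2^k}\le e^{-3}\le0.05.$$

**Step 5: Conclusion.** We exclude four events:

- Some $\bar\gamma_i$ exceeds $1/8$. By (5), this has probability at most $0.33$.
- Some $\bar\alpha_i$ exceeds $1/8$. By (6) and Markov's inequality, this has probability at most $8B/(K-1)$.
- No group consists entirely of ones. This has probability at most $0.05$.
- Target $c$ is audited in a stage whose tick was skipped. By (6), this has probability at most $B/(K-1)$.

Outside these events, (4) gives $\phi_i\le1/4$ for all $i$. So there are $k$ consecutive stages in which $c$ is not audited. At each of their ticks, $c$ is either already high or gains $m$ reports. Thus $c$ is high when these stages end. The next tick is then skipped, so no audit occurs in that stage either. Repeating this argument shows that $c$ is high at $s_{N+1}$. ∎

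*Proof of Theorem 4.* **Step 1: The bound on fixed streams.** With no reports, some target is audited at step 1 with probability at most $1/2$. If it receives $D+1$ reports at step 1, accuracy raises this probability to at least $0.99$. Group privacy gives $(D+1)\delta\ge0.49$. Since $\delta\le0.04$, we obtain $D\delta\ge0.45$.

From now on, assume privacy and accuracy on reactive streams. We show that
$$T_k\le M\quad\Longrightarrow\quad km<2D+2.\tag{7}$$
Suppose instead that $T_k\le M$ and $km\ge2D+2$.

**Step 2: The hard streams.** Let $C'=\min\{C-1,\lfloor T_k/(100N)\rfloor\}\ge1$. Targets $1,\dots,C'$ are clocked, with independent clocks. Target $C$ receives $D+1$ reports at step 1 and at each step following one of its audits, so its active count is always $D+1$. Any remaining targets receive nothing.

For fixed clocks this is a reactive stream. The expected number of steps $t\le T_k$ with $d_t>D$ is therefore at most $\beta T_k$.

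Put $V=\beta T_k+NC'$. If $C'=C-1$, then $\beta T_k\le C\le2C'$. Otherwise $C'\ge T_k/(200N)$, so $\beta T_k\le2NC'$. In both cases $NC'\le T_k/100$. Thus
$$V\le3NC'\qquad\text{and}\qquad V\le T_k/50.\tag{8}$$

A clocked target receives at most $N$ batches, so it is audited with a positive count at most $N$ times. Any audit of a target with count zero has $d_t>D$. Hence the expected total number of audits of clocked targets is at most $V$.

Let $E_t$ be the event that some clocked target is high at step $t$. On $E_t$, auditing target $C$ also has $d_t>D$. So on $E_t$, either $d_t>D$ or a clocked target with a positive count is audited. This gives
$$\sum_{t\le T_k}\Pr[E_t]\le V.\tag{9}$$

**Step 3: Privacy makes targets high.** Write $s_i(c)$ for the ticks of target $c$, and let
$$Q=\frac1{C'}\sum_{c\le C'}\Pr[c\text{ is high at step }s_{N+1}(c)].$$
Apply Lemma 6 to each $c$, conditionally on the other clocks, and average. By (8),
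$$Q\ge0.62-\frac{9V}{C'(K-1)}\ge0.62-\frac{27N}{K-1}\ge0.59.$$

**Step 4: Accuracy keeps targets low.** Markov's inequality gives $\Pr[s_{N+1}(c)>T_k]\le K/(10(K-1))\le0.11$. The stream does not depend on the last gap $G_{N+1}$ of any clock. That gap is geometric with success probability $1/K$, so
$$\Pr[E_t,\ s_{N+1}(c)=t]=\frac1K\Pr[E_t,\ s_N(c)<t\le s_{N+1}(c)].$$
Let $X_t$ be the number of $c\le C'$ with $s_N(c)<t\le s_{N+1}(c)$. It follows that
$$Q\le0.11+\frac1{KC'}\sum_{t\le T_k}\mathbb E[\mathbf 1_{E_t}X_t].$$

The clocks are independent, so $X_t$ is binomial. Its mean is $KC'\Pr[s_{N+1}=t]$, which is at most
$$\mu:=KC'\lambda_1=\frac{10KC'}{T_k}.$$
Its variance is also at most $\mu$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{E_t}X_t]\le\mu\Pr[E_t]+\sqrt{\mu\Pr[E_t]}.$$
Summing over $t$ and using (9), Cauchy–Schwarz again, and (8), we obtain
$$Q\le0.11+\frac{\mu V+\sqrt{\mu T_kV}}{KC'}=0.11+\frac{10V}{T_k}+\sqrt{\frac{10V}{KC'}}\le0.11+0.2+\sqrt{0.03}<0.49.$$
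This contradicts Step 3 and proves (7).

**Step 5: Choose $k$.** Let $k$ be the largest positive integer with $T_k\le M$, or $0$ if there is none. Since $M<T_{k+1}$ and $\ln\ln T_{k+1}=O(k+1)$, we have $\ln\ln(16M)=O(k+1)$. By (7) and $m\ge1/(50\delta)$,
$$k\le50\delta(2D+2)\le100\delta D+4.$$
Step 1 now gives $k+1\le112\,\delta D$. Hence $\ln\ln(16M)=O(\delta D)$, with an absolute implied constant. ∎
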